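\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\delta_{\mathrm{GL}}}

\begin{document}

\title{Linear-Complexity Tests with the Error Exponent of Exact K-Means for Universal Sequence Clustering and an Unknown Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of grouping $M$ sequences of $n$ samples according to their generating distributions is considered. There are $K$ distinct distributions with full support on a finite alphabet $\Y$. The number $K$ is known, and the distributions and group sizes are not. The case $K=2$ covers outlying sequence detection with an unknown number of identically distributed outliers. The generalized likelihood (GL) test is exact K-means clustering under KL divergence, which is NP-hard. It is shown that this hardness costs nothing in error exponent. A deterministic universal test is constructed that uses $O(MK^4|\Y|^3)$ operations on the empirical distributions. Its exponent is at least that of the GL test for every $M$, $K$, alphabet, partition and choice of distributions. Moreover, its error probability is at most $1+e^{-\Omega(n)}$ times that of the GL test, when ties in the GL test are counted as errors. The constant in the operation count is absolute but very large.
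\end{abstract}

\section{Introduction}

Suppose that $M$ sequences are observed, each made of $n$ independent and identically distributed (i.i.d.) samples from one of $K$ unknown distributions on a finite alphabet $\Y$. The task is to decide which sequences share a distribution. When $K=2$ and the smaller group is regarded as outlying, this is universal outlying sequence detection with an unknown number of outliers \cite{li,bu}. It models, for instance, the search for vacant channels or faulty sensors when no training data are available.

The standard solution is the generalized likelihood (GL) test of Li, Nitinawarat and Veeravalli \cite{li}. Bu, Zou and Veeravalli \cite{bu} observed that it is K-means clustering of the empirical distributions under KL divergence, solved to global optimality. This optimization is NP-hard in general \cite{abs}, and enumerating Voronoi partitions takes time $M^{O(K^2|\Y|)}$ \cite{survey}. They therefore ran a few K-means iterations from a farthest-point initialization, and proved that the resulting tests are exponentially consistent with complexity linear in $M$. Their experiments with a known number of outliers suggested that little accuracy is lost. With an unknown number, the GL test was too expensive to simulate. This leaves a basic question: how much reliability must be given up to avoid exhaustive search?

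We show that, asymptotically, none has to be given up. Let $\alpha$ be the error exponent of the GL test at the true partition and distributions. We construct a universal test $\delta^*$ that uses $O(MK^4|\Y|^3)$ operations and satisfies, for every $n$,
\begin{equation}\label{eq:main}
\begin{split}
\PP(\delta^*\text{ errs})\le{}& \PP(\text{the true partition is not the unique K-means optimum})\\
&+(n+1)^{M|\Y|}e^{-1.01n\alpha}.
\end{split}
\end{equation}
The first term is $e^{-n\alpha+o(n)}$, so the second is exponentially smaller. The distributions need only be distinct and have full support. There is no condition on their separation or on the cluster sizes, and $M$ need not be large.

The intuition is that one or two atypical sequences are enough to make the GL test fail. A sample that is not much less likely than such a failure should therefore be in doubt in only a bounded number of places, and these can be searched exhaustively. The difficulty is to make this uniform in the distributions, the alphabet and $K$. KL divergence is unbounded and has no triangle inequality. When $\alpha$ is large, a whole cluster can scatter into sequences with disjoint supports while the GL test remains correct. We show that at most one cluster can scatter so easily, and that the others can then be found by clustering the letters of the alphabet.

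Several works have continued \cite{bu}. Diao, Wang and Zhou \cite{diao} and Zhu and Zhou \cite{zhu} give exponentially consistent low-complexity outlier tests for discrete and continuous samples. Wang et al.\ \cite{wang} prove exponential consistency of K-medoids clustering of sequences. These works bound the exponents of their own tests. Exponents equal to those for known distributions have been obtained when the number of sequences or data points grows, by Geiger et al.\ \cite{geiger} for outlier testing and by Dreveton et al.\ \cite{dreveton} for mixture models. Our comparison is with exhaustive search at each fixed $M$. The idea that K-means is tractable on well-separated data is due to work such as \cite{orss,kk}, where separation is an assumption on the input. Here the required structure is deduced from the value of the GL exponent itself. Our algorithms use farthest-first traversal \cite{gonzalez}, Ward's merging cost \cite{ward}, clustering in batches \cite{guha} and linear-time selection \cite{blum}.

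Our contributions are the following. Theorem~\ref{thm:main} proves \eqref{eq:main}, and Corollary~\ref{cor:outlier} specializes it to an unknown number of outliers. Theorem~\ref{thm:score} shows that for fixed $K$ and $\Y$, a linear-complexity substitute exists for every test that minimizes a score of the cluster sizes and means. Example~\ref{ex:bu} shows that the test of \cite{bu} for an unknown number of outliers can retain an arbitrarily small fraction of the GL exponent. The constants in our tests are far too large for practical use, so these are results about complexity.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:GL} studies the GL test. Section~\ref{sec:blocks} reduces the problem to finding a small set of blocks. Section~\ref{sec:tests} constructs the blocks and the tests. Section~\ref{sec:compare} contains the example, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

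\section{Problem Model}\label{sec:model}

Let $\mathcal{P}(\Y)$ be the set of probability mass functions (pmfs) on the finite set $\Y$, and let $2\le K<M$. The indices $1,\dots,M$ are divided by an unknown partition $\bS=\{S_1,\dots,S_K\}$ into nonempty \emph{clusters}. We write $N_a=|S_a|$ and $\nu=\min_aN_a$, and $k(i)=a$ if $i\in S_a$. Sequence $i$ consists of $n$ i.i.d.\ samples from $p_{k(i)}$, and the sequences are independent. The pmfs $p_1,\dots,p_K$ are distinct, have full support, and are otherwise unknown.

Let $\gamma_i$ be the empirical distribution of sequence $i$, and let $\gamma=(\gamma_1,\dots,\gamma_M)$. A universal test $\delta$ maps the observations to a partition and does not depend on $p_1,\dots,p_K$. Its complexity is the number of arithmetic operations, comparisons, logarithms and square roots used once $\gamma$ is given. All constants in $O(\cdot)$ are absolute. Terms $o(n)$ refer to $n\to\infty$ with everything else fixed.

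Logarithms are natural. We write $H$ for entropy and $D$ for KL divergence. The Bhattacharyya distance and the Hellinger metric are
\[
B(p,p')=-\log\sum_y\sqrt{p(y)p'(y)},\qquad
\rho(p,p')=\Big(\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2\Big)^{1/2}.
\]
We set $\beta=\min_{a\ne b}2B(p_a,p_b)$.

\subsection{Two Scenarios}

Let $\cC$ denote the set of possible partitions. We treat two scenarios together.

In \emph{sequence clustering}, $\cC$ contains all partitions into $K$ nonempty parts, and any part may carry any of the $K$ distributions.

In \emph{outlying sequence detection}, $K=2$, and $\cC$ contains the partitions into two nonempty parts of unequal size. The smaller part has the outlying distribution $\mu$ and the larger part has the typical distribution $\pi$. This is the scenario of \cite[Sections 3.2 and 5.2]{bu}.

For given distributions, the maximal error probability $e(\delta)$ is the maximum of $\PP(\delta\ne\bS)$ over the labelings $k(\cdot)$ that the scenario allows.

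\section{Generalized Likelihood Test}\label{sec:GL}

A \emph{configuration} is a tuple $q=(q_1,\dots,q_M)\in\mathcal{P}(\Y)^M$. For a nonempty index set $A$, let $q_A$ be the mean of the $q_i$ with $i\in A$. The K-means cost of a partition $\bC$ is
\begin{equation}\label{eq:cost}
TC_q(\bC)=\sum_{A\in\bC}\sum_{i\in A}D(q_i\|q_A)=\sum_{A\in\bC}|A|H(q_A)-\sum_{i=1}^MH(q_i).
\end{equation}
The GL test $\GL$ returns a minimizer of $TC_\gamma$ over $\cC$ \cite{li,bu}.

Merging two parts $A$ and $A'$ raises the cost by
\begin{equation}\label{eq:merge}
d_q(A,A')=\min_{z\in\mathcal{P}(\Y)}\Big\{|A|\,D(q_A\|z)+|A'|\,D(q_{A'}\|z)\Big\},
\end{equation}
and the minimum is attained at $z=q_{A\cup A'}$ \cite{banerjee}. In particular, for $i\notin A$,
\begin{equation}\label{eq:phi}
d_q(\{i\},A)\le\phi(|A|),\qquad \phi(N)=(N+1)\log(N+1)-N\log N,
\end{equation}
with equality if $q_i$ and $q_A$ have disjoint supports. Both sides are taken to be $0$ for empty $A$. The function $\phi$ is increasing, and $\phi(N)\le\log(e(N+1))$.

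\subsection{The Error Exponent}

Define
\begin{gather*}
J(q)=\sum_{i=1}^MD(q_i\|p_{k(i)}),\qquad \alpha=\min_{q\in E}J(q),\\
E=\big\{q:\ TC_q(\bC)\le TC_q(\bS)\text{ for some }\bC\in\cC\setminus\{\bS\}\big\}.
\end{gather*}
Thus $\gamma\in E$ means that $\bS$ is not the unique optimum. The next statement is the usual method-of-types formula \cite{li}, together with the fact that ties do not affect it. The proof is in Appendix~\ref{app:exponent}.

\begin{proposition}\label{prop:exponent}
We have $0<\alpha<\infty$. Under any tie-breaking rule, both $\PP(\GL\ne\bS)$ and $\PP(\gamma\in E)$ equal $e^{-n\alpha+o(n)}$.
\end{proposition}

\subsection{Upper Bounds on the Exponent}

Every configuration in $E$ gives an upper bound on $\alpha$. We will read these bounds as constraints on the distributions. For $N_a\ge2$ let
\begin{equation}\label{eq:f}
f_a=\min_{\emptyset\ne U\subsetneq\Y}\Big\{\log\frac1{p_a(U)}+(N_a-1)\log\frac1{1-p_a(U)}\Big\},
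\end{equation}
and let $f_a=0$ for $N_a=1$. This is the contribution to $J$ of \emph{isolating} one member of $S_a$, that is, of giving it the pmf $p_a(\cdot|U)$ and giving the other members $p_a(\cdot|U^c)$.

\begin{proposition}\label{prop:errors}
The following hold in both scenarios.
\begin{enumerate}[(a)]
\item $\alpha\le\beta$.
\item If $a\ne b$ and $\max\{N_a,N_b\}\ge2$, then $\alpha\le f_a+f_b$.
\item If $N_a\ge N_b+3$ for some $b$, then $\alpha\le f_a$.
\item If $N_a\ge20\nu$ and $0<p_a(U)\le1/(40\nu)$, then $\alpha\le\log(1/p_a(U))$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each configuration below, the indices not mentioned keep their true pmfs.

(a) Take $i\in S_a$ and $j\in S_b$, and let $q_i=q_j$ be proportional to $\sqrt{p_ap_b}$. Then $J(q)=2B(p_a,p_b)$. If $\max\{N_a,N_b\}\ge2$, exchanging $i$ and $j$ gives a different partition with the same sizes and cost. Otherwise a third cluster has at least two members, since $M>K$. Merging $S_a$ with $S_b$ and splitting that cluster again preserves the cost.

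(b) Isolate $i\in S_a$ and $j\in S_b$, and exchange them. By \eqref{eq:phi}, removing them saves $\phi(N_a-1)+\phi(N_b-1)$, and inserting them costs no more than this.

(c) Isolate $i\in S_a$ and move it to $S_b$. The cost changes by at most $\phi(N_b)-\phi(N_a-1)\le0$. The two new parts have unequal sizes.

(d) Let $q_i=p_a(\cdot|U)$ for one $i\in S_a$. Then $q_{S_a}(U)\le p_a(U)+1/N_a<1/(10\nu)$. By \eqref{eq:merge}, removing $i$ saves at least $D(q_i\|q_{S_a})\ge\log(10\nu)\ge\phi(\nu)$. Now insert $i$ into a smallest cluster. The two new parts again have unequal sizes.
\end{proof}

\section{Problem Reformulation as Block Merging}\label{sec:blocks}

Write $J_i=D(\gamma_i\|p_{k(i)})$ and $J_A=\sum_{i\in A}J_i$. We analyze the algorithms on the event
\begin{equation}\label{eq:good}
J(\gamma)\le1.01\,\alpha.
\end{equation}
Let $w$ be an index that maximizes $J_i$. It is unknown to the test. Under \eqref{eq:good}, distinct indices $i,j\ne w$ satisfy
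\begin{equation}\label{eq:second}
J_i\le0.505\,\alpha,\qquad J_i+J_j\le0.68\,\alpha.
\end{equation}

Two absolute constants are fixed throughout. The first, $\alpha_0\ge1$, is large enough that the finitely many numerical inequalities in Appendices~\ref{app:large} and~\ref{app:small} hold for all $\alpha>\alpha_0$. The second is an integer $R\ge\max\{2\cdot10^5\alpha_0,\,2^{170}\}$.

\begin{definition}
A \emph{block partition} is a partition of $\{1,\dots,M\}$ into at most $K+R$ nonempty blocks. It is \emph{almost pure} if, for each block $X$, the set $X\setminus\{w\}$ is contained in one cluster.
\end{definition}

Trying all ways to merge $K+R$ blocks into $K$ parts would take time of very high degree in $K$. Algorithm~\ref{al:merge} avoids this by first locating nearly all the blocks that need to be moved.

\begin{algorithm}[ht]
\caption{Block merging}\label{al:merge}
\textbf{Input:} $\gamma$ and a block partition.
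\begin{enumerate}
\item Mark the two unmarked blocks with the smallest merging cost $d_\gamma$. Do this $3R$ times, or until fewer than two unmarked blocks remain.
\item For every index $v$ and every choice of at most three blocks:
\begin{enumerate}
\item Split $\{v\}$ off its block. Declare \emph{movable} the set $\{v\}$, the rest of its block, the marked blocks and the chosen blocks. The other blocks are \emph{fixed}.
\item Minimize $TC_\gamma$ over the partitions in $\cC$ that keep each of these sets together and place the fixed blocks in different parts, if there are any such partitions.
\end{enumerate}
\item Return the cheapest partition found, if any.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:merge}
Algorithm~\ref{al:merge} has complexity $O(MK^4|\Y|)$. If \eqref{eq:good} holds and the input is almost pure, then $\bS$ is among the partitions over which it minimizes.
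\end{proposition}

The idea is as follows. Suppose that two unmarked blocks lie in one cluster. They cost at least as much to merge as some two entire clusters do. Duplicating the two blocks then produces a configuration in $E$, so together they account for about half of $J(\gamma)$ or more. There is room for very few such blocks. The proof is in Appendix~\ref{app:merge}.

\section{Clustering-Based Tests}\label{sec:tests}

It remains to find an almost pure block partition. We give three constructions, which together cover all values of $\alpha$ and $\nu$. The test runs all three, so it does not need to know which case holds. Empty blocks are always dropped.

\subsection{Bounded Exponent}

\begin{algorithm}[ht]
\caption{Farthest-first blocks}\label{al:far}
\begin{enumerate}
\item Select any index. Then repeatedly select an unselected index whose empirical distribution is farthest in $\rho$ from the selected ones, until $\min\{M,K+R\}$ are selected.
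\item Form one block for each selected index, and put every other index in the block of a nearest selected index.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:bounded}
Algorithm~\ref{al:far} has complexity $O(MK|\Y|)$. If \eqref{eq:good} holds and $\alpha\le\alpha_0$, its output is almost pure.
\end{proposition}

\begin{proof}
Each selection needs $M$ new distances, which gives the complexity. Let $r=\min\{1,\sqrt\alpha\}/400$. Call $i$ \emph{near} if $\rho(\gamma_i,p_{k(i)})\le r$, and \emph{far} otherwise. Since $\rho^2\le D$,
\begin{equation}\label{eq:far}
\#\{\text{far indices}\}\le1.01\alpha/r^2\le2\cdot10^5\max\{1,\alpha\}.
\end{equation}
Here this is at most $R$. If some index were farther than $2r$ from all selected ones, there would be $K+R+1$ indices at pairwise distances above $2r$. At most $K$ of them can be near, which is a contradiction. So each block has diameter at most $4r$. By Lemma~\ref{lem:sep} in Appendix~\ref{app:lemmas}, indices other than $w$ from different clusters are more than $20r$ apart.
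\end{proof}

\subsection{Large Exponent and Large Clusters}

If $\alpha$ is large, the number of far indices is no longer bounded. When all clusters are large, their distributions can be estimated well enough to classify most far indices too.

\begin{algorithm}[ht]
\caption{Blocks from estimated centers}\label{al:core}
Let $r=1/400$ and $m=\lceil\sqrt M\rceil$.
\begin{enumerate}
\item Divide the indices into at most $m$ batches of size at most $m$, and scan each batch. Join an index by an edge to an earlier \emph{leader} of its batch within $\rho$-distance $2r$. If there is none, make it a leader. Stop without output if there are ever more than $(K+1)m$ leaders.
\item Join all pairs of leaders within distance $6r$. Let $P_1,\dots,P_K$ be the $K$ largest connected components. Stop without output if there are fewer than $K$.
\item Compute $\lambda_i(b)=D(\gamma_i\|z_{i,b})$, where $z_{i,b}=\big(\gamma_i+\sum_{j\in P_b}\gamma_j\big)/(|P_b|+1)$.
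\item Make singleton blocks of the $\min\{M,505\}$ indices with the largest $\min_b\lambda_i(b)$. Group the other indices by a minimizing $b$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:large}
Algorithm~\ref{al:core} has complexity $O(MK^2|\Y|)$. If \eqref{eq:good} holds, $\alpha>\alpha_0$ and $\nu\ge e^{0.01\alpha}$, it outputs an almost pure block partition.
\end{proposition}

The proof is in Appendix~\ref{app:large}.

\subsection{Large Exponent and a Small Cluster}

In the remaining case a cluster may have no near index at all. However, Proposition~\ref{prop:errors} now forces the clusters with at least two members, with at most one exception, to be concentrated on disjoint sets of fairly probable letters. We look for these sets.

For disjoint $\Gamma,\Gamma'\subset\Y$, put $s_i=\min\{\gamma_i(\Gamma),\gamma_i(\Gamma')\}$. The \emph{link} between $\Gamma$ and $\Gamma'$ is the largest $t>0$ such that
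\begin{equation}\label{eq:link}
\sum_{i:\,s_i\ge t}s_i\ge40,
\end{equation}
and is $0$ if there is no such $t$.

\begin{algorithm}[ht]
\caption{Blocks from clustering the alphabet}\label{al:letters}
\begin{enumerate}
\item Start with one \emph{cell} for each letter. Repeatedly merge the two cells with the largest link, until one cell remains. Run Steps 2 and 3 for each of the $|\Y|$ partitions of $\Y$ that occur. The \emph{group} of a cell $\Gamma$ is $\{i:\gamma_i(\Gamma)\ge0.8\}$. Index $i$ \emph{votes} for $\Gamma$ if $\gamma_i(\Gamma)\ge0.2$.
\item Form the partition consisting of the groups of all cells, with all other indices as singletons.
\item For every cell $\Gamma_0$, let $\cG$ consist of $\Gamma_0$ and the $K+140$ cells with the most votes (all cells, if there are fewer). Form a partition as follows. The groups of the cells in $\cG$ are blocks. The other indices are divided into classes according to the set of cells in $\cG$ for which they vote. A class is broken into singletons if it has at most $2\cdot10^7$ members, and is one block otherwise.
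\item Output those partitions from Steps 2 and 3 that have at most $K+R$ blocks.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:small}
Algorithm~\ref{al:letters} has complexity $O(M|\Y|^3)$ and outputs $O(|\Y|^2)$ block partitions. If \eqref{eq:good} holds, $\alpha>\alpha_0$ and $\nu<e^{0.01\alpha}$, one of them is almost pure.
\end{proposition}

Step 2 succeeds when there is no exceptional cluster, and Step 3 succeeds when there is one. The proof is in Appendix~\ref{app:small}.

\subsection{The Combined Test}

The test $\delta^*$ runs Algorithms~\ref{al:far}, \ref{al:core} and~\ref{al:letters}, and applies Algorithm~\ref{al:merge} to every block partition they output. It returns the cheapest partition found, or a fixed member of $\cC$ if none is found.

\begin{theorem}\label{thm:main}
In both scenarios, the deterministic universal test $\delta^*$ has complexity $O(MK^4|\Y|^3)$ on every input. For all $2\le K<M$, every finite $\Y$, all distinct full-support pmfs $p_1,\dots,p_K$, every $\bS\in\cC$ and every $n$,
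\begin{equation}\label{eq:thm}
\PP(\delta^*\ne\bS)\le\PP(\gamma\in E)+(n+1)^{M|\Y|}e^{-1.01n\alpha}.
\end{equation}
Consequently,
\[
\PP(\delta^*\ne\bS)\le\big(1+e^{-0.01n\alpha+o(n)}\big)\,\PP(\gamma\in E),
\]
and, under any tie-breaking rule for $\GL$,
\[
\liminf_{n\to\infty}-\frac1n\log\PP(\delta^*\ne\bS)\ \ge\ \lim_{n\to\infty}-\frac1n\log\PP(\GL\ne\bS).
\]
\end{theorem}

\begin{proof}
The complexity is dominated by the $O(|\Y|^2)$ calls to Algorithm~\ref{al:merge}. Suppose that \eqref{eq:good} holds. By Propositions~\ref{prop:bounded}, \ref{prop:large} and~\ref{prop:small}, one of these calls has an almost pure input. By Proposition~\ref{prop:merge}, $\delta^*$ returns a member of $\cC$ of cost at most $TC_\gamma(\bS)$. If also $\gamma\notin E$, this member is $\bS$. Lemma~\ref{lem:types} bounds the probability that \eqref{eq:good} fails, which proves \eqref{eq:thm}. The other two statements follow from Proposition~\ref{prop:exponent}.
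\end{proof}

Taking the maximum over the finitely many outlying sets gives the following.

\begin{corollary}\label{cor:outlier}
Consider an unknown number of outlying sequences, at least one and fewer than $M/2$, with a common distribution $\mu$. Let the other sequences have distribution $\pi\ne\mu$, where $\mu$ and $\pi$ have full support. For every $M\ge3$, the test $\delta^*$ has complexity $O(M|\Y|^3)$, and
\[
\liminf_{n\to\infty}-\frac1n\log e(\delta^*)\ \ge\ \lim_{n\to\infty}-\frac1n\log e(\GL).
\]
\end{corollary}

\begin{remark}
Neither $\delta^*$ nor its operation count depends on $n$, so the result does not come from switching to exhaustive search for large $n$. There is also no conflict with NP-hardness, since $\delta^*$ need not find the optimum when $\gamma\in E$ or when \eqref{eq:good} fails.
\end{remark}

\subsection{Other Scores on a Fixed Alphabet}

Much of the work above serves to keep the complexity polynomial in $K$ and $|\Y|$. If both are fixed, a shorter argument applies to a wider class of tests. Let $\Psi(\bC)$ be any score determined by $n$ and the pairs $(|A|,\gamma_A)$, $A\in\bC$. Let $\delta_\Psi$ minimize $\Psi$ over $\cC$, with a tie counted as an error. Examples are exact Euclidean K-means and Bayes tests with Dirichlet priors.

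\begin{theorem}\label{thm:score}
In both scenarios there is a constant $c(K,|\Y|)$ with the following property. For every such $\Psi$, there is a test $\delta'_\Psi$ that uses at most $c(K,|\Y|)\,M$ operations and evaluations of $\Psi$, and that satisfies, for all distinct full-support pmfs,
\[
e(\delta'_\Psi)\le\big(1+e^{-0.01n\beta+o(n)}\big)\,e(\delta_\Psi).
\]
\end{theorem}

The proof is in Appendix~\ref{app:score}.

\section{Comparison with K-Means Iterations}\label{sec:compare}

The test of \cite[Algorithm 3]{bu} takes one empirical distribution, say $\gamma_1$, as a center. It takes a maximizer of $D(\gamma_i\|\gamma_1)$ as the other center, and then runs K-means iterations. No number of iterations gives this test the guarantee of Corollary~\ref{cor:outlier}, even up to a constant factor in the exponent.

\begin{example}\label{ex:bu}
Fix $M\ge3$, let sequence $1$ be typical, and take
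\[
\pi=\Big(\frac{1-\varepsilon}3,\frac{2(1-\varepsilon)}3,\varepsilon\Big),\qquad
\mu=\Big(\frac{2(1-\varepsilon)}3,\frac{1-\varepsilon}3,\varepsilon\Big).
\]
With probability $(1-o(1))(1-\varepsilon)^n$, sequence $1$ misses the third letter and every other sequence contains all three letters. Then $D(\gamma_i\|\gamma_1)=\infty$ for all $i\ne1$, so every iteration leaves sequence $1$ alone in its part. The exponent is therefore at most $-\log(1-\varepsilon)$, which tends to $0$ with $\varepsilon$.

For each outlying set, $E$ is closed and does not depend on $\varepsilon$. It does not contain the limit of the true configuration as $\varepsilon\to0$. Since $D\ge\rho^2$, the exponents of $\GL$ and $\delta^*$ stay bounded away from zero.
\end{example}

\section{Conclusion}\label{sec:con}

We have shown that exhaustive K-means clustering has no asymptotic advantage in error probability over a test whose complexity is linear in the number of sequences and polynomial in the number of clusters and the alphabet size. This holds for a known number of clusters, with identical full-support distributions within each cluster and with ties counted as errors. It includes the detection of an unknown number of identically distributed outliers.

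Our test searches exhaustively over a bounded but very large number of blocks. Whether a practical local search has the same guarantee remains open, as does whether the complexity can be reduced to $O(MK|\Y|)$, the cost of one K-means iteration.

\appendix
\section*{Appendix}

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Method of types {\cite[Section 11.1]{ct}}]\label{lem:types}
There are at most $(n+1)^{M|\Y|}$ possible values $q$ of $\gamma$, and each satisfies
\[
(n+1)^{-M|\Y|}e^{-nJ(q)}\le\PP(\gamma=q)\le e^{-nJ(q)}.
\]
In particular, $\PP(J(\gamma)\ge t)\le(n+1)^{M|\Y|}e^{-nt}$.
\end{lemma}

Let $\psi(s,t)=s\log(s/t)-s+t$. Then $D(x\|p)=\sum_y\psi(x(y),p(y))$ for pmfs $x,p$. The inequality $\log u\le u-1$ at $u=\sqrt{t/s}$ gives $\psi(s,t)\ge(\sqrt s-\sqrt t)^2$.

\begin{lemma}\label{lem:basic}
For pmfs $x,p$, a set $U\subset\Y$, and disjoint sets $U_1,\dots,U_l\subset\Y$,
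\begin{gather}
D(x\|p)\ge x(U)\log\frac{x(U)}{e\,p(U)}\ge x(U)\log\frac1{p(U)}-1,\label{eq:mass}\\
D(x\|p)\ge\rho(x,p)^2\ge\sum_{j}\Big(\sqrt{x(U_j)}-\sqrt{p(U_j)}\Big)^2.\label{eq:hell}
\end{gather}
\end{lemma}

\begin{proof}
Since $\psi\ge0$, the log-sum inequality gives $D(x\|p)\ge\psi(x(U),p(U))$. Together with $s\log s-s\ge-1$, this proves \eqref{eq:mass}. The lower bound on $\psi$ and the reverse triangle inequality on each $U_j$ prove \eqref{eq:hell}.
\end{proof}

The next lemma separates the clusters once the single index $w$ is removed. By Proposition~\ref{prop:errors}(a), it applies with $\theta=\alpha$.

\begin{lemma}\label{lem:sep}
Let $0<\theta\le\beta$ and $J(\gamma)\le1.01\theta$. If $i,j\ne w$ lie in different clusters, then $\rho(\gamma_i,\gamma_j)>\min\{1,\sqrt\theta\}/20$.
\end{lemma}

\begin{proof}
We first show that, for $0\le u\le s$ and $t>0$,
\begin{equation}\label{eq:lip}
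\sqrt{\psi(u,t)}\le\sqrt{\psi(s,t)}+2(\sqrt s-\sqrt u).
\end{equation}
By homogeneity, take $t=1$. The function $g(v)=\sqrt{\psi(v^2,1)}$ is continuous, and it increases for $v\ge1$. For $0<v<1$ we have $g'(v)=2v\log v/g(v)\ge-2$, because $v\log(1/v)\le1-v\le g(v)$. Hence $g(v)+2v$ is nondecreasing, which is \eqref{eq:lip}.

Let $i\in S_a$ and $j\in S_b$, and suppose that $h=\rho(\gamma_i,\gamma_j)\le\min\{1,\sqrt\theta\}/20$. Put $u(y)=\min\{\gamma_i(y),\gamma_j(y)\}$ and $\sigma=\sum_yu(y)$. Total variation distance is at most $\rho$, so $\sigma\ge0.95$. Every pmf $z$ satisfies $D(z\|p_a)+D(z\|p_b)\ge2B(p_a,p_b)$ \cite[Lemma 2]{li}. Therefore
\begin{align*}
Q&:=\sum_y\big[\psi(u(y),p_a(y))+\psi(u(y),p_b(y))\big]\\
&=\sigma\big[D(u/\sigma\|p_a)+D(u/\sigma\|p_b)\big]+2\psi(\sigma,1)\ \ge\ 0.95\,\theta.
\end{align*}
At each letter, $u$ equals one of $\gamma_i$ and $\gamma_j$. So \eqref{eq:lip} and the triangle inequality in $\mathbb{R}^{2|\Y|}$ give $\sqrt Q\le\sqrt{J_i+J_j}+2h$. As in \eqref{eq:second}, $J_i+J_j\le0.68\theta$. It follows that $\sqrt{0.95}\le\sqrt{0.68}+0.1$, which is false.
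\end{proof}

\section{Proof of Proposition~\ref{prop:exponent}}\label{app:exponent}

By \eqref{eq:cost}, the cost is continuous in $q$, so $E$ is compact. It contains the constant configurations. It does not contain the true configuration, at which only $\bS$ has cost zero. The function $J$ is finite and continuous by the full-support assumption. Hence $0<\alpha<\infty$.

Let $E'$ be the relatively open set of configurations for which some $\bC\in\cC$ is strictly cheaper than $\bS$. Then
\[
\PP(\gamma\in E')\le\PP(\GL\ne\bS)\le\PP(\gamma\in E).
\]
By Lemma~\ref{lem:types} and the density of types, it suffices to show that $E$ lies in the closure of $E'$.

Write $G_q(\bC)=\sum_{A\in\bC}|A|H(q_A)$. Let $q\in E$, and choose $\bC\ne\bS$ in $\cC$ with $G_q(\bC)\le G_q(\bS)$. Define the configuration $c$ by $c_i=q_A$ for $i\in A\in\bC$. Then $G_q(\bC)=\sum_iH(c_i)$.

Suppose that $c$ is not constant on some cluster. Strict concavity of $H$ gives $G_c(\bS)>G_q(\bC)$. For $0<t<1$, the configuration $q^t=(1-t)q+tc$ satisfies
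\[
G_{q^t}(\bS)\ge(1-t)G_q(\bS)+tG_c(\bS)>G_q(\bC)=G_{q^t}(\bC).
\]
So $q^t\in E'$.

Suppose now that $c$ is constant on every cluster. A level set of $c$, with value $z$, is then a union of clusters and also a union of parts of $\bC$, and $q$ has mean $z$ on it. By strict concavity, $G_q(\bS)\ge G_q(\bC)$ forces $q_{S_a}=c_i$ for all $a$ and all $i\in S_a$. Choose a configuration $x$ that is constant on each part of $\bC$, with different values on different parts. Put $q^t=(1-t)q+tx$ and $c^t=(1-t)c+tx$. Then $G_{q^t}(\bC)=\sum_iH(c^t_i)$ and $G_{q^t}(\bS)=G_{c^t}(\bS)$. Some cluster meets two parts of $\bC$, and $c^t$ is not constant on it. So again $q^t\in E'$.

In both cases $q^t\to q$ as $t\to0$. \qed

\section{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

\textbf{Complexity.} Compute the size of each block and the sum of its empirical distributions. Step 1 then takes $O(K^2|\Y|)$ operations. Step 2 has $O(MK^3)$ rounds, each with at most $6R+5$ movable sets.

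In a round with at most $K$ fixed blocks, pad them with empty sets to obtain $K$ slots. For each $l\le K$ and each family of movable sets, compute the least value of $\sum_A|A|H(\gamma_A)$ over the ways of distributing that family among the first $l$ slots, leaving none empty. The table for $l$ is obtained from the table for $l-1$ by trying every subfamily for slot $l$. This takes $O(|\Y|)$ operations, since $R$ is an absolute constant. In outlying sequence detection, simply try all distributions between the two slots and discard those with equal sizes. A round thus takes $O(K|\Y|)$ operations. Only the final winner is expanded into an explicit partition.

\medskip\noindent\textbf{Correctness.} We show that deleting at most three of the unmarked blocks that do not contain $w$ leaves these blocks in different clusters. The round with $v=w$ and with the deleted blocks chosen then includes $\bS$. If Step 1 stops early there is nothing to prove, so assume that it marks $3R$ pairs.

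Call a block \emph{plain} if it equals a cluster $S_a$ with $J_{S_a}\le0.01\alpha$. Label each block $X$ by the cluster containing $X\setminus\{w\}$, using the cluster of $w$ if $X=\{w\}$. At least $K-1$ labels occur, so at most $2R+2$ blocks share their label with another block. Of the remaining blocks, all but at most two equal a cluster, since only $w$ can be misplaced. At most $101$ clusters have $J_{S_a}>0.01\alpha$. Fewer than $3R$ blocks are therefore not plain, and some marked pair consists of two plain blocks $S_a,S_b$.

Let $X,Z$ be two unmarked blocks that do not contain $w$ and lie in one cluster $S_c$. Then $c\notin\{a,b\}$, so $K\ge3$ and we are in the clustering scenario. By the choice made in Step 1,
\begin{equation}\label{eq:greedy}
d_\gamma(S_a,S_b)\le d_\gamma(X,Z).
\end{equation}
We build a configuration $q$ that equals $\gamma$ on $S_a\cup S_b$ and equals the true pmfs outside $S_a\cup S_b\cup S_c$. On $S_c$ there are two cases.

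If $N_c\le2(|X|+|Z|)$, divide $S_c$ into $X'$ and $Z'$ with $|X|\le|X'|\le2|X|$ and $|Z|\le|Z'|\le2|Z|$. Let $q_i=\gamma_X$ on $X'$ and $q_i=\gamma_Z$ on $Z'$. By \eqref{eq:merge}, $d_q(X',Z')\ge d_\gamma(X,Z)$.

Otherwise take disjoint $X',Z'\subset S_c$ of sizes $2|X|$ and $2|Z|$. Define $q$ on them in the same way, and let $q_i=p_c$ on the rest of $S_c$. With $z=q_{S_c}$, \eqref{eq:merge} gives
\[
\max\big\{d_q(X',S_c\setminus X'),\,d_q(Z',S_c\setminus Z')\big\}
\ge\max\big\{2|X|D(\gamma_X\|z),\,2|Z|D(\gamma_Z\|z)\big\}\ge d_\gamma(X,Z).
\]

In either case, some split of $S_c$ saves at least $d_\gamma(X,Z)$. By \eqref{eq:greedy}, making this split and merging $S_a$ with $S_b$ does not increase the cost, so $q\in E$. Convexity gives $|X|D(\gamma_X\|p_c)\le J_X$, and likewise for $Z$. Hence
\[
\alpha\le J(q)\le0.02\alpha+2(J_X+J_Z),
\]
that is, $J_X+J_Z\ge0.49\alpha$.

Averaging over pairs, a cluster containing $l\ge2$ such blocks contributes at least $0.245\,l\alpha$ to $J(\gamma)$. By \eqref{eq:good}, all these clusters together contain at most four such blocks. Deleting at most three leaves at most one in each cluster. \qed

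\section{Proof of Proposition~\ref{prop:large}}\label{app:large}

In Step 1 each leader is compared with at most $m$ indices, and in Step 2 with at most $(K+1)m$ leaders. Steps 3 and 4 take $O(MK|\Y|)$ operations. This gives the complexity.

\medskip\noindent\textbf{The components.} We use the terms near and far from the proof of Proposition~\ref{prop:bounded}. Since $M\ge\nu\ge e^{0.01\alpha}$ and $\alpha>\alpha_0$, \eqref{eq:far} shows that there are fewer than $\min\{\sqrt M,\nu/2-1\}$ far indices. Each batch has at most $K$ near leaders, so Step 1 does not stop.

Two near indices of one cluster are connected, because their leaders are within distance $6r$. Every edge has length at most $6r$. After $w$ is deleted from a simple path, consecutive vertices are thus within $12r<1/20$. By Lemma~\ref{lem:sep}, connected indices other than $w$ belong to the same cluster.

Each cluster therefore has its own component containing all its near indices, of which there are more than $\nu/2+1$. All other components consist of far indices and are smaller. After renumbering, $P_b\subset S_b\cup\{w\}$. Let $n_b=|P_b\cap S_b|$ and $x_b=\gamma_{P_b\cap S_b}$. By convexity,
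\begin{equation}\label{eq:core}
n_b\ge\nu/2,\qquad |P_b|+1\le n_b+2\le2n_b,\qquad \rho(x_b,p_b)^2\le D(x_b\|p_b)\le1.01\alpha/n_b.
\end{equation}

\noindent\textbf{The score of the correct cluster.} Let $i\in S_a$ and $U=\{y:x_a(y)<p_a(y)/4\}$. Each $y\in U$ contributes at least $p_a(y)/4$ to $\rho(x_a,p_a)^2$, so $p_a(U)\le4.04\alpha/n_a$. Outside $U$ we have $z_{i,a}\ge x_a/2\ge p_a/8$. On $U$ we have $z_{i,a}\ge\gamma_i/(2n_a)\ge\gamma_i\,p_a(U)/(9\alpha)$. Using the log-sum inequality on $U$,
\begin{align}
\lambda_i(a)&\le\sum_{y\notin U}\gamma_i(y)\log\frac{\gamma_i(y)}{p_a(y)}+\gamma_i(U)\log\frac1{p_a(U)}+\log(9\alpha)\nonumber\\
&\le J_i+1+\log(9\alpha)\le J_i+0.001\alpha.\label{eq:own}
\end{align}
The middle term of the first line is absent if $U$ is empty.

\medskip\noindent\textbf{The score of a wrong cluster.} Let $i\in S_a\setminus\{w\}$ and $b\ne a$, and put $V=\{y:p_b(y)\ge e^{0.8\alpha}p_a(y)\}$. By Proposition~\ref{prop:errors}(a), $\sum_y\sqrt{p_a(y)p_b(y)}\le e^{-\alpha/2}$. Hence
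\[
p_a(V)\le e^{-0.9\alpha},\qquad p_b(V^c)\le e^{-0.1\alpha}.
\]
By \eqref{eq:second} and \eqref{eq:mass}, $\gamma_i(V)<0.6$. By \eqref{eq:hell} and \eqref{eq:core},
\[
z_{i,b}(V^c)\le x_b(V^c)+\frac2{n_b}\le2e^{-0.1\alpha}+\frac{2.02\alpha+2}{n_b}\le e^{-0.009\alpha}.
\]
Applying \eqref{eq:mass} to $V^c$ gives
\begin{equation}\label{eq:wrong}
\lambda_i(b)\ge0.4\cdot0.009\alpha-1>0.003\alpha.
\end{equation}

At most $505$ indices have $J_i>0.002\alpha$. By \eqref{eq:own}, every index not made a singleton in Step 4 has $\min_b\lambda_i(b)\le0.003\alpha$. By \eqref{eq:wrong}, its minimizing $b$ is its own cluster, unless the index is $w$. So the output is almost pure, and it has at most $K+505$ blocks. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

A link is a weighted quantile, so it can be computed in $O(M)$ operations by repeated median selection \cite{blum}. Step 1 computes $O(|\Y|^2)$ links in total. Each of the $O(|\Y|^2)$ partitions in Steps 2 and 3 is formed in $O(M|\Y|)$ operations, by refining the classes one cell at a time. This gives the complexity.

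For correctness we distinguish two cases. In each we define the \emph{regular} clusters and a number $\kappa$.

\emph{Case 1: $f_a\ge0.05\alpha$ whenever $N_a\ge2$.} The clusters with $N_a\ge2$ are regular, and $\kappa=0.05$.

\emph{Case 2: some cluster $S_c$ has $N_c\ge2$ and $f_c<0.05\alpha$.} All other clusters are regular, and $\kappa=0.95$. By Proposition~\ref{prop:errors}(b), each $a\ne c$ has $f_a\ge0.95\alpha$, and hence $N_a\ge2$. By Proposition~\ref{prop:errors}(c),
\begin{equation}\label{eq:size}
N_c\le N_a+2\le2N_a\qquad(a\ne c).
\end{equation}

In both cases, every regular cluster has $N_a\ge2$ and $f_a\ge\kappa\alpha$.

\medskip\noindent\textbf{The letters of a regular cluster.} For regular $S_a$, let $\Y_a=\{y:p_a(y)>1/(80\nu)\}$. We claim that
\begin{equation}\label{eq:gap}
p_a(\Y_a^c)\le e^{1-\kappa\alpha},\qquad p_b(\Y_a)\le e^{-0.98\alpha}\quad\text{for every }b\ne a.
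\end{equation}

Suppose that $0<p_a(U)\le1/(40\nu)$. If $N_a\ge20\nu$, Proposition~\ref{prop:errors}(d) gives $p_a(U)\le e^{-\alpha}$. If $N_a<20\nu$, the second term in \eqref{eq:f} is at most $2N_ap_a(U)\le1$, so $\kappa\alpha\le\log(1/p_a(U))+1$. In either case
\[
p_a(U)\le e^{1-\kappa\alpha}<1/(80\nu),
\]
where the last step uses $\nu<e^{0.01\alpha}$. Thus no set has $p_a$-mass in the interval $\big(1/(80\nu),1/(40\nu)\big]$. When the letters of $\Y_a^c$ are added one at a time, the mass cannot jump over this interval. This proves the first bound in \eqref{eq:gap}.

For the second bound, Proposition~\ref{prop:errors}(a) gives $\sum_{y\in\Y_a}\sqrt{p_b(y)}\le\sqrt{80\nu}\,e^{-\alpha/2}$. Squaring, $p_b(\Y_a)\le80\nu e^{-\alpha}\le e^{-0.98\alpha}$. In particular, the sets $\Y_a$ are nonempty and disjoint.

\medskip\noindent\textbf{The cells respect the sets $\Y_a$.} Let $\tau=e^{-0.02\alpha}$. From now on, consider the first partition in Step 1 in which every link is below $\tau$. All merges before it used links of at least $\tau$.

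Suppose that $\Gamma\subset\Y_a$ and $\Gamma'\subset\Y_a^c$. By \eqref{eq:gap}, for every index $i$, one of these two sets has $p_{k(i)}$-mass at most $e^{1-0.05\alpha}$. If $s_i\ge\tau$, the first inequality in \eqref{eq:mass} gives $J_i\ge s_i(0.03\alpha-2)$. Therefore
\begin{equation}\label{eq:leak}
\sum_{i:\,s_i\ge\tau}s_i\le\frac{1.01\alpha}{0.03\alpha-2}<35,
\end{equation}
and the link is below $\tau$. By induction on the merges, each cell is contained in some $\Y_a$ or is disjoint from all of them. We call these cells \emph{inner} and \emph{outer}, respectively.

If $\Gamma\subset\Y_a$ and $i\notin S_a$ belongs to the group of $\Gamma$, then $J_i\ge0.8\cdot0.98\alpha-1$. By \eqref{eq:second}, $i=w$. So
\begin{equation}\label{eq:innerpure}
\text{the group of a cell }\Gamma\subset\Y_a\text{ is contained in }S_a\cup\{w\}.
\end{equation}
Also, since all links are below $\tau$, for any two cells and any $t\ge\tau$,
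\begin{equation}\label{eq:straddle}
\#\{i:\gamma_i(\Gamma)\ge t\text{ and }\gamma_i(\Gamma')\ge t\}<40/t.
\end{equation}

\noindent\textbf{There are few inner cells.} Let $l_a$ be the number of cells in $\Y_a$. Suppose that $l_a\ge2$. Choose $l=\min\{l_a,50\}$ of these cells, and let $u$ be the smallest of their $p_a$-masses. Then $1/(80\nu)<u\le1/2$. Using that cell in \eqref{eq:f},
\[
\kappa\alpha\le\log(80\nu)+(2\log2)N_au,\qquad\text{so}\qquad N_au\ge0.7(\kappa-0.01)\alpha.
\]
Apply \eqref{eq:straddle} with $t=10^{-4}u\ge\tau$. The number of indices with mass at least $t$ on two of the chosen cells is at most $\binom{50}2\cdot40\cdot10^4/u$. This is at most $0.05N_a$, because $N_au\ge0.028\alpha$ and $\alpha>\alpha_0$. Every other $i\in S_a$ has mass below $t$ on at least $l-1$ chosen cells, so \eqref{eq:hell} gives $J_i\ge0.98(l-1)u$. Thus
\[
J_{S_a}\ge0.65(\kappa-0.01)(l-1)\alpha.
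\]
By \eqref{eq:good}, $l=50$ is impossible, so $l=l_a$. Summing over the regular clusters,
\begin{equation}\label{eq:extra}
\sum_a(l_a-1)\le40\ \text{ in Case 1},\qquad \sum_a(l_a-1)\le1\ \text{ in Case 2}.
\end{equation}

\noindent\textbf{There are few stray indices.} Call a member $i$ of a regular cluster $S_a$ \emph{stray} if it is not in the group of any cell in $\Y_a$. If $\gamma_i(\Y_a^c)\ge0.1$, then \eqref{eq:mass} and \eqref{eq:gap} give $J_i>0.004\alpha$, and there are at most $253$ such indices. Any other stray index has mass above $0.1$ in $\Y_a$ outside its heaviest cell there. By \eqref{eq:extra}, it has mass at least $1/400$ on two cells of $\Y_a$. There are at most $\binom{41}2=820$ such pairs of cells over all $a$. By \eqref{eq:straddle}, the number of stray indices is at most
\begin{equation}\label{eq:stray}
253+820\cdot16000<1.4\cdot10^7.
\end{equation}

\noindent\textbf{Conclusion in Case 1.} We show that the partition in Step 2 works.

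First, every outer cell is a single letter. Otherwise, the first merge of outer cells joined two single letters $y,y'$. Regular clusters give $y$ mass at most $e^{1-0.05\alpha}$. The other clusters have one member each, and by Proposition~\ref{prop:errors}(a) at most one of them gives $y$ mass above $e^{-\alpha/2}$. So the argument for \eqref{eq:leak} applies to all indices but one, and the sum there is below $36$. The link was thus below $\tau$, a contradiction.

Suppose that $i\in S_a$ and $j\in S_b$, with $a\ne b$, lie in the group of an outer cell $\{y\}$. Since $p_a(y)p_b(y)\le e^{-\alpha}$, \eqref{eq:mass} gives $J_i+J_j\ge0.8\alpha-2$. By \eqref{eq:second}, one of them is $w$. Together with \eqref{eq:innerpure}, this shows that every block, with $w$ removed, lies in one cluster.

The number of inner cells exceeds the number of regular clusters by at most $40$. Every index outside their groups is stray or forms a cluster by itself. By \eqref{eq:stray}, there are at most $K+40+1.4\cdot10^7\le K+R$ blocks.

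\medskip\noindent\textbf{Conclusion in Case 2.} We show that a partition in Step 3 works. From \eqref{eq:second}, \eqref{eq:mass}, \eqref{eq:gap} and \eqref{eq:extra} we obtain two facts.
\begin{enumerate}[(i)]
\item If $S_a$ is regular and $i\in S_a\setminus\{w\}$, then $\gamma_i(\Y_a^c)<0.6$. So $i$ is not in the group of an outer cell. Since $l_a\le2$, it votes for a cell in $\Y_a$.
\item At most five members of regular clusters vote for an outer cell, and at most five members of $S_c$ vote for an inner cell. Indeed, each such index has $J_i>0.18\alpha$.
\end{enumerate}

By (i) and \eqref{eq:size}, every $\Y_a$ contains a cell with at least $(N_a-1)/2\ge N_c/8$ votes. Each index casts at most five votes. By (ii), the outer cells receive at most $5(N_c+5)\le17.5N_c$ votes in total, so at most $140$ of them have $N_c/8$ votes or more. By \eqref{eq:extra}, there are $K-1$ or $K$ inner cells. Hence the $K+140$ cells with the most votes include a cell from every $\Y_a$, and they miss at most one inner cell. For a suitable $\Gamma_0$, the family $\cG$ thus contains all inner cells and at most $142$ outer cells. Fix this $\cG$.

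The groups of inner cells satisfy \eqref{eq:innerpure}. By (i), the groups of outer cells are contained in $S_c\cup\{w\}$, and so is every class that votes for no inner cell. A member of any other class is stray or is one of the five members of $S_c$ in (ii). By \eqref{eq:stray}, those classes have fewer than $2\cdot10^7$ members in total, so they are broken into singletons. Thus every block, with $w$ removed, lies in one cluster.

At most $2^{142}$ classes vote for no inner cell, and each gives at most $2\cdot10^7$ blocks. The number of blocks is therefore at most
\[
K+141+(2^{142}+1)\cdot2\cdot10^7\le K+R.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

Run Algorithm~\ref{al:far} with $L=K+2\cdot10^5+401^{|\Y|}$ in place of $K+R$. For each index $v$, split $\{v\}$ off its block, and try all ways of merging the resulting sets into a member of $\cC$. There are at most $MK^{L+1}$ candidates. The sizes and means of each are computed from the block sums in time depending only on $K$ and $|\Y|$. The test $\delta'_\Psi$ returns a candidate with the smallest score.

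Suppose that $J(\gamma)\le1.01\beta$, and let $r=\min\{1,\sqrt\beta\}/400$. We claim that no $L+1$ empirical distributions are pairwise more than $2r$ apart. For $\beta\le1$, this follows from \eqref{eq:far} with $\beta$ in place of $\alpha$. For $\beta>1$, the vectors $\sqrt{\gamma_i}$ lie in the unit ball, and comparing volumes bounds the size of such a set by $(1+1/r)^{|\Y|}=401^{|\Y|}$.

Each block therefore has diameter at most $4r$. By Lemma~\ref{lem:sep} with $\theta=\beta$, the partition $\bS$ is a candidate for $v=w$. Lemma~\ref{lem:types} now gives
\[
e(\delta'_\Psi)\le e(\delta_\Psi)+(n+1)^{M|\Y|}e^{-1.01n\beta}.
\]

Finally, let $a,b$ attain $\beta$, and choose an allowed labeling with $\max\{N_a,N_b\}\ge2$. Exchanging a member of $S_a$ with a member of $S_b$ gives an allowed labeling with a different partition. Distinguishing the two amounts to testing $p_a\times p_b$ against $p_b\times p_a$ from $n$ samples. By symmetry, the Chernoff information of this pair is $2B(p_a,p_b)=\beta$. By Chernoff's theorem \cite[Section 11.9]{ct}, no test has a maximal error exponent above this value. So $e(\delta_\Psi)\ge e^{-n\beta-o(n)}$, and the theorem follows. \qed

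\end{document}
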